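# THE LIMITS OF AN ALGORITHMIC EQUIVALENCE IN QUADRATIC PROGRAMMING: THE LEAST-DISTANCE PROBLEM ON A BOX

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Cottle and Djang showed that the least-distance algorithm of Wolfe and von Hohenbalken follows the path of the van de Panne-Whinston symmetric algorithm when the latter works with convex weights. Here the symmetric algorithm is given the inequalities of the polytope instead, and both methods start at a best vertex. It is shown that the paths agree for all strictly convex quadratic objectives only if the polytope is a simplex, and that their step counts can differ exponentially on a rectangular box. On an explicit box of dimension $n=4k+1$, the symmetric algorithm needs at most $n$ pivots, while Wolfe's algorithm, with its original insertion rule, needs at least $(3^k+1)/2$ major cycles. On a cube in any position, $O(n^4\log n)$ major cycles suffice.

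## 1. Introduction

Cottle and Djang [3] proved that three methods for finding the point of least norm in a polytope generate the same feasible points. They are the algorithm of Wolfe [11], that of von Hohenbalken [10], and the symmetric algorithm, or "S-algorithm," of van de Panne and Whinston [9]. Their report closes by raising the question of how far the agreement of the last two extends to more general quadratic programs.

In [3] the variables of the S-algorithm are convex weights, so its feasible region is a simplex. We ask whether any other feasible region will do, and how far apart the methods can be on the simplest alternative, a box.

**The problem and the results**

Let $K\subset E^n$ be an $n$-dimensional polytope, let $D$ be symmetric and positive definite, and write $\|v\|^2=v^TDv$. The problem is

$$\text{minimize } f(x)=\tfrac12\|x-p\|^2\quad\text{subject to } x\in K. \tag{1}$$

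The substitution $X=D^{1/2}(x-p)$ turns (1) into a Euclidean least-distance problem. If $K=[0,1]^n$ and $D$ is diagonal, the new polytope is a box with edge lengths $\sqrt{D_{ii}}$, and every axis-parallel box arises in this way.

Throughout, arithmetic is exact, the algorithms start at a vertex of least objective value (as in [3]), and Wolfe's algorithm inserts a vertex minimizing the linearized objective.

The nearest point of a box can be written down one coordinate at a time, and the S-algorithm does just that. Our main result, Theorem 3.2, is that Wolfe's algorithm can nevertheless take exponentially many steps on a box. Theorem 3.3 shows that very unequal edges are necessary: the number of steps is bounded by a polynomial in $n$ and the ratio of the edge lengths, whatever the position of the box. Theorem 4.2 shows that simplices are the only feasible regions on which the equivalence holds for all objectives (1).

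**Earlier work**

De Loera, Haddock and Rademacher [4] found exponential examples for Wolfe's algorithm with a different insertion rule. Disser and Mosis [5] obtained them for the original rule by encoding difficult linear programs as point sets. They left open whether the algorithm can be superpolynomial on submodular base polytopes. Up to similarity, boxes are a very small subclass of these (see the Appendix).

The upper bounds in [2] and [8] concern approximate solutions. Fujishige, Kitahara and Végh [6] bound the time to exact termination of the related Lawson-Hanson algorithm. Their bound is polynomial in a circuit imbalance measure and in the number of columns, which here would be $2^n$. Equivalences among methods that all work with inequalities are treated by Best [1].

**Outline of the paper**

Section 2 describes the algorithms. Section 3 contains the lower and upper bounds for boxes. Section 4 determines the polytopes on which the algorithms are equivalent. The Appendix restates the lower bound for base polytopes.

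## 2. Summary of the Algorithms

### a. The algorithm of Wolfe and von Hohenbalken

Write $A(Q)$ and $C(Q)$ for the affine and convex hulls of a set $Q$ of vertices. If $Q$ is affinely independent, the *weights* of a point of $A(Q)$ are its barycentric coordinates. Such a set is a *corral* if the minimizer of $f$ on $A(Q)$ has positive weights. Let $y(x)=D(p-x)$ be the negative gradient.

- **Step 0.** Let $x$ be a vertex minimizing $f$, and put $Q=\{x\}$.
- **Step 1.** Find a vertex $u$ maximizing $y(x)^Tu$. If the *gap* $h=y(x)^T(u-x)$ is zero, stop. Otherwise adjoin $u$ to $Q$.
- **Step 2.** Let $\hat x$ minimize $f$ on $A(Q)$. If its weights are all positive, put $x=\hat x$ and go to Step 1.
- **Step 3.** Move $x$ along the segment to $\hat x$ as far as $C(Q)$ permits. Delete a vertex whose weight is now zero and whose weight in $\hat x$ is not positive. Go to Step 2.

A *major cycle* runs from an insertion to the next return to Step 1. The set $Q$ stays affinely independent, it is a corral at Step 1, and the algorithm is finite [11].

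With this starting rule and with deletions made singly, von Hohenbalken's method is the same procedure [3, Proposition 5.1]. We call it the *W-algorithm*. It commutes with the substitution $X=D^{1/2}(x-p)$.

### b. The S-algorithm

We apply the S-algorithm [9] to a system of inequalities defining $K$, whose slacks are the primal variables. It selects a most negative multiplier and increases the corresponding slack. A move ends when another slack falls to zero or when the selected multiplier rises to zero. In the second case the solution is again complementary. Hence:

> **(S)** At the end of a move of positive length, either an inequality that was slack at the start of the move is tight, or the point minimizes $f$ on the smallest face of $K$ containing it.

Suppose $K$ is given by $0\le x_i\le1$ and $D$ is diagonal. From a best vertex, each pivot frees one coordinate with $0<p_i<1$ and moves it to $p_i$, leaving the others unchanged. The S-algorithm therefore stops after at most $n$ pivots.

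### c. A major cycle in parametric form

Let $R$ be affinely independent and $u\notin A(R)$. Let $x_R$ minimize $f$ on $A(R)$, let $u-g_R$ be the point of $A(R)$ nearest to $u$, and put $M_R=\|g_R\|^2$. The following description is the geometric content of [3, Propositions 3.8–3.10 and Section 4]. We include a short proof.

**Lemma 2.1.** *Consider a major cycle with entering vertex $u$ and gap $h$. Let $R\cup\{u\}$ be the current set and $\mu$ the current weight of $u$.*

1. *The set $R$ stays nonempty, the current point is $x_R+\mu g_R$, and $\mu$ increases as the point moves.*
2. *The rate $\eta=-df/d\mu$ starts at $h$, is continuous, and has slope $-M_R$. The cycle ends at $\eta=0$.*
3. *The cycle reduces $f$ by at least $h^2/(2\delta^2)$, where $\delta$ is the diameter of $K$ in the norm $\|\cdot\|$.*

**Proof:** The points of $A(R\cup\{u\})$ that give $u$ the weight $\mu$ form the slice $A(R)+\mu g_R$. Since $g_R$ is $D$-orthogonal to the directions of $A(R)$, the minimizer on this slice is $x_R+\mu g_R$. It is characterized by $y^Tq$ being the same for all $q\in R$. At this point $\eta=y^Tg_R=y^T(u-q)$ for every $q\in R$, and $d\eta/d\mu=-M_R$.

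The cycle starts on this line of minimizers, at $\mu=0$, and $\hat x$ is the point of the line where $\eta=0$. Deleting a vertex of weight zero preserves both the characterization and the value of $\eta$. The point never reaches $u$, since $f$ has fallen below its least value at a vertex. So $R$ stays nonempty. This proves (1) and (2).

Finally $M_R\le\delta^2$, so $\eta\ge h-\delta^2\mu$. Integration gives (3). ∎

## 3. Analysis of the W-algorithm applied to a box

In this section $K=[0,1]^n$ and $D$ is diagonal. Step 1 then takes $u_i=1$ if $x_i<p_i$, and $u_i=0$ if $x_i>p_i$.

### a. Adjoining four coordinates

We shall show that four more coordinates can nearly triple the number of major cycles. The induction requires some margins.

**Definition.** The problem is *$\Delta$-admissible* if $0<p_i<\frac12$ for all $i$ and $\operatorname{tr}D\le5\Delta$. A major cycle with initial corral $Q$, initial point $x$, direction $g=g_Q$ and terminal point $x^+$ is *$\Delta$-regular* if the following hold.

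- **(R1)** Every weight of $x$ in $Q$ is at least $1/\Delta$, and $|x_i-p_i|\ge1/\Delta$ for all $i$.
- **(R2)** $|g_i|\le1$ for all $i$, and along the line $x+\mu g$ no weight falls at a rate greater than 1.
- **(R3)** Weights that fall to zero do so one at a time, and while $\eta>0$. Every deleted vertex $v$ satisfies $y(x^+)^T(v-x^+)<0$.

In an admissible problem, $0$ is the only possible starting vertex. In a regular cycle there are no ties.

Put $I=\{1,2,3,4\}$ and $a=(1,3,5,7)$. For $d>0$, the *$d$-extension* of the problem is

$$\text{minimize } f(x)+\frac d2\sum_{i\in I}\Big(z_i-\frac{a_i}{d}\Big)^2\quad\text{over }(x,z)\in[0,1]^n\times[0,1]^4 .$$

Its negative gradient is $(y(x),b)$, where $b=a-dz$. For $T\subset I$, let $1_T$ be the incidence vector of $T$, and write $(q,T)$ for the vertex $(q,1_T)$. Put $b(T)=\sum_{i\in T}b_i$, define $a(T)$ likewise, and let $\bar a(T)=a(T)/|T|$.

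The following table defines lists $\Pi_t$ of subsets of $I$.

| $t$ | $\Pi_t$ | means $\bar a(T)$ | $a-\sum_{T\in\Pi_t}\bar a(T)1_T$ |
|---|---|---|---|
| $0$ | empty | none | $(1,3,5,7)$ |
| $1$ | $I$ | $4$ | $(-3,-1,1,3)$ |
| $2,4,\dots$ | $\{3,4\},\{1,2\}$ | $6,\ 2$ | $(-1,1,-1,1)$ |
| $3,5,\dots$ | $\{2,4\},\{1,3\}$ | $5,\ 3$ | $(-2,-2,2,2)$ |

The positive entries of the vector for $t-1$ mark the first set of $\Pi_t$. For $t\ge2$, that set contains exactly half of each set of $\Pi_{t-1}$. These two facts will make the algorithm discard one partition of $I$ and build the next before it can carry out a cycle of the original problem.

**Lemma 3.1.** *Suppose the first $N\ge1$ major cycles of a $\Delta$-admissible problem are $\Delta$-regular, with gaps in $[\underline h,\overline h]$, where $\underline h\ge17$. Let $d\ge5(\overline h+8)\Delta$. Then the $d$-extension is $d$-admissible and takes at least $3N-1$ major cycles. The first $3N-1$ of these are $d$-regular, with gaps in $[\underline h-1,\overline h+16]$.*

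**Proof:** By (R1), $\Delta\ge1$. Thus $d\ge125\Delta\ge125$, so $a_i/d<\frac12$ and $\operatorname{tr}D+4d\le5d$. This proves admissibility.

Fix $t\le N$. Let $Q,x,u,h$ be the corral, point, entering vertex and gap of the original cycle $t$, and put $g=g_Q$, $M=M_Q$. For $t\ge2$, let $u^-$ be the vertex that entered in cycle $t-1$. By Lemma 2.1, $u^-\in Q$.

We divide the extended run into rounds. We prove by induction that round $t$ begins in the following state:

> The corral consists of $(q,\emptyset)$ for $q\in Q$ and $(u^-,T)$ for $T\in\Pi_{t-1}$. The first component of the current point is $x$, and $(u^-,T)$ has weight $\bar a(T)/d$.

This holds for $t=1$. Round 1 will consist of two major cycles, A and C. Every later round will consist of three, A, B and C.

*Preliminary calculations.* Put $\bar\mu=(h+8)/d\le1/(5\Delta)$ and $h_\mu=h-M\mu$. By (R2), $M\le\operatorname{tr}D\le5\Delta$. Hence

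$$16\le h-1\le h_\mu\le h\qquad(0\le\mu\le\bar\mu). \tag{2}$$

For these $\mu$, conditions (R1) and (R2) show that every member of $Q$ has weight at least $4/(5\Delta)$ in $x+\mu g$. They also show that each coordinate of $x+\mu g-p$ keeps its sign and has absolute value at least $4/(5\Delta)$. So $x+\mu g$ lies on the first segment of the original cycle, short of its end, and $u$ is still the unique maximizer of $y(x+\mu g)^Tv$ over the vertices $v$.

Now consider a set consisting of all $(q,\emptyset)$ with $q\in Q$, some vertices $(u^-,T)$ with weights $\nu_T$, and some vertices $(u,U)$ with weights $\sigma_U$. Fix $\nu$ and $\sigma$, and minimize over the remaining weights. Since $u^-\in Q$, the first component ranges over a whole slice as in Lemma 2.1. The minimizer is therefore

$$\Big(x+\mu g,\ \sum\nu_T1_T+\sum\sigma_U1_U\Big),\qquad \mu=\sum\sigma_U .$$

The minimum value $\varphi(\nu,\sigma)$ satisfies

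$$-\partial\varphi/\partial\nu_T=b(T),\qquad -\partial\varphi/\partial\sigma_U=h_\mu+b(U). \tag{3}$$

The weight of $(q,\emptyset)$ is that of $q$ in $x+\mu g$, reduced by $\sum\nu_T$ if $q=u^-$. We shall always have $\sum\nu_T\le8/d\le1/(5\Delta)$. Consequently:

> **(∗)** While $0\le\mu\le\bar\mu$, every $(q,\emptyset)$ has weight at least $1/d$, each of the first $n$ coordinates differs from its target by at least $1/d$, and a vertex chosen in Step 1 has first component $u$.

Finally, suppose no $(u^-,T)$ is present, the sets $U$ belong to $\Pi_t$, and $\varphi$ is stationary in each $\sigma_U$, with $0\le\mu\le\bar\mu$. Then (2) and (3) give, for $i\in U$,

$$\sigma_U=\frac{\bar a(U)+h_\mu/|U|}{d}\ge\frac1d,\qquad b_i=a_i-\bar a(U)-\frac{h_\mu}{|U|}\le\begin{cases}-1,&|U|=4,\\-6,&|U|=2.\end{cases} \tag{4}$$

*Cycle A.* At the start of the round, $b$ is the vector tabulated for $t-1$, and each $\nu_T\ge2/d$. With (∗), this gives (R1). The entering vertex is $(u,U)$, where $U$ is the first set of $\Pi_t$. The gap $h+b(U)$ equals $h+16$, $h+4$ or $h+2$.

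By Lemma 2.1, the weight $\sigma_U=\mu$ increases while $b(T)=0$ is maintained for each $(u^-,T)$ still present. Since $U$ contains half of $T$,

$$\nu_T=\bar a(T)/d-\mu/2 .$$

The initial direction is thus $(g,1_U-\frac121_I)$ for $t\ge2$, and $(g,1_I)$ for $t=1$. The weights of the $(q,\emptyset)$ fall no faster than in the original problem. So (R2) holds.

Let $t\ge2$. The weights $\nu_T$ vanish at the distinct values $\mu=2\bar a(T)/d\le12/d<\bar\mu$. For $\mu\le12/d$ and $i\in U\cap T$,

$$z_i=\max\{\mu,\ \bar a(T)/d+\mu/2\}\le12/d .$$

As $a(U)\ge10$, the rate of descent in this range is $h_\mu+b(U)\ge16+10-24>0$. Hence all the vertices $(u^-,T)$ are deleted, one at a time, before the cycle can end.

For every $t$, the cycle then ends at

$$\mu=\frac{h+a(U)}{M+|U|d}\le\bar\mu,$$

and by (∗) nothing else is deleted. For $t\ge2$ the terminal point has $b_i\le-6$ on $U$, by (4), and $b_i=a_i\le5$ off $U$. So $b(T)<0$ for every $T\in\Pi_{t-1}$. Since $(u^-,\emptyset)$ is still in the corral, this is the inequality required in (R3).

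*Cycle B (only for $t\ge2$).* Let $V=I\setminus U$. Now $b_i\le-6$ on $U$ and $b_i=a_i\ge1$ on $V$. By (∗) and (4), condition (R1) holds and $(u,V)$ enters. The gap is $h_\mu+a(V)\in[h-1,h+6]$.

By (3), the minimizer on the new affine hull has

$$\mu=\frac{h+8}{M+d}\le\bar\mu .$$

All its weights are positive, by (∗) and (4). The cycle ends there without a deletion, so (R3) holds.

*Cycle C.* The corral now consists of the $(q,\emptyset)$ and the $(u,U)$ for all $U\in\Pi_t$. By (4), every $b_i\le-1$. By (∗) and (4), condition (R1) holds and $(u,\emptyset)$ enters. The gap is $h_\mu\in[h-1,h]$.

For $R\subset Q$, consider the vertices $(q,\emptyset)$ with $q\in R\cup\{u\}$, together with the $(u,U)$ for $U\in\Pi_t$. Their affine hull is the product

$$A(R\cup\{u\})\times\operatorname{span}\{1_U:U\in\Pi_t\}.$$

The objective separates on this product. The first component of its minimizer is the original minimizer on $A(R\cup\{u\})$, and the weight of $(u,U)$ there is $\bar a(U)/d>0$.

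It follows that no $(u,U)$ is deleted in this cycle. Nor is $(u,\emptyset)$, by Lemma 2.1. For $q\in Q$, the weight of $(q,\emptyset)$ equals the weight of $q$ in the first component. That component starts on the first segment of the original cycle and always moves toward the original affine minimizer. It therefore traces the rest of the original cycle, with the same deletions in the same order.

Thus (R3) is inherited from the original cycle, and the terminal state is the one asserted for round $t+1$.

*Condition (R2) in cycles B and C.* In either cycle, the initial corral contains $m\in\{1,2\}$ vertices $(u,U)$. Their sets are disjoint, have a common size $s$, and are disjoint from the set of the entering vertex. Differentiate the equations $h_\mu+b(U)=0$ with respect to the entering weight. Each $\sigma_U$ is found to fall at the rate

$$\rho=\frac{M}{mM+sd}<1,$$

so $\mu$ rises at the rate $1-m\rho\in(0,1]$. The first component of the direction, and the rates of the weights of the $(q,\emptyset)$, are the original ones multiplied by $1-m\rho$. The last four coordinates of the direction equal $-\rho$ or $1$. This proves (R2).

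The $N$ rounds contain $2+3(N-1)=3N-1$ major cycles. ∎

### b. An exponential family of boxes

**Theorem 3.2.** *Let $k\ge1$ and $n=4k+1$, and let $r$ be a positive integer with $r^2\ge85k+40$. Consider the problem of finding the point of least Euclidean norm in the box*

$$B_k=\Big[-\frac{k+16}{r},\ r-\frac{k+16}{r}\Big]\times\prod_{j=2}^{k+1}\ \prod_{\alpha\in\{1,3,5,7\}}\Big[-\frac{\alpha}{r^j},\ r^j-\frac{\alpha}{r^j}\Big].$$

*From the vertex of least norm, the W-algorithm takes at least $(3^k+1)/2$ major cycles, and no tie occurs in the first $(3^k+1)/2$ of them. From the same vertex, the S-algorithm applied to the $2n$ bounds takes at most $n$ pivots.*

**Proof:** Begin with the problem on $[0,1]$ having $D=\Delta=r^2$ and $p=(k+16)/r^2$. It is $\Delta$-admissible. Its first cycle has $x=0$, $u=g=1$, gap $k+16$ and no deletion, so it is $\Delta$-regular.

Apply Lemma 3.1 $k$ times, each time with $d=r^2\Delta$, and then replace $\Delta$ by $d$. After $j\le k-1$ applications the gaps lie in

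$$[k+16-j,\ k+16+16j]\subset[17,\ 17k].$$

Since $r^2\ge5(17k+8)$, the next application is legitimate.

The numbers of regular cycles obtained satisfy $N_0=1$ and $N_{j+1}=3N_j-1$. Hence $N_k=(3^k+1)/2$. The substitution $X=D^{1/2}(x-p)$ carries the final cube onto $B_k$. The assertion about the S-algorithm was proved in Section 2b. ∎

**Example.** For $k=2$, the first five entering vertices are shown on the left, in the coordinates of the unit cube. Appending in turn the sets on the right gives the first fourteen entering vertices for $k=3$.

| Entering vertex for $k=2$ | Sets appended for $k=3$ |
|---|---|
| $(1,I,I)$ | $I,\ \emptyset$ |
| $(1,I,\emptyset)$ | $\{3,4\},\ \{1,2\},\ \emptyset$ |
| $(1,\emptyset,\{3,4\})$ | $\{2,4\},\ \{1,3\},\ \emptyset$ |
| $(1,\emptyset,\{1,2\})$ | $\{3,4\},\ \{1,2\},\ \emptyset$ |
| $(1,\emptyset,\emptyset)$ | $\{2,4\},\ \{1,3\},\ \emptyset$ |

**Remarks.**

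1. With $r=12k$, each endpoint of $B_k$ is a rational number of $O(n\log n)$ bits. Each decision in the cycles counted rests on strict inequalities. The lower bound therefore holds for all boxes whose endpoints are sufficiently close to those of $B_k$.

2. By (R3), each of these cycles ends at the minimizer of $f$ on $C(Q\cup\{u\})$. So the bound also holds for the variant that solves this subproblem exactly and then discards the vertices of weight zero. We make no claim about the variant that retains every vertex ever generated.

3. Multiplying the length of a path by adding dimensions is the plan of Klee and Minty [7], and it is used for Wolfe's algorithm in [4]. Widely separated scales are used in [5]. Those constructions design the shape of the polytope. Here the only operation is an orthogonal product with a four-dimensional cube. The constraints and objective are separable, and the coordinates interact only through the corral.

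### c. Boxes with comparable edges

**Theorem 3.3.** *Consider any $n$-dimensional box whose longest and shortest edges have ratio $\kappa$. From a vertex of least norm, and however ties are resolved, the W-algorithm terminates within $O(n^4\kappa^2\log(2n\kappa))$ major cycles. The implied constant is absolute. In particular, $O(n^4\log n)$ major cycles suffice on a cube of dimension $n\ge2$ in any position.*

**Proof:** Scale $D$ so that $1\le D_{ii}\le\kappa^2$. The diameter of $K$ is then at most $\kappa\sqrt n$. If $p_i\notin[0,1]$, the starting vertex and all entering vertices have the same $i$th coordinate, which can be ignored. We may thus assume $p\in K$.

Let $N$ be the number of major cycles. Let $Q_t$ and $x_t$ be the corral and point after $t$ of them, and put $e_t=\|x_t-p\|$ and $\Phi=n^2\kappa^2$.

*Decrease of the error.* At Step 1, suppose $y_i\ne0$. Since $0\le p_i\le1$, we have $x_i\ne u_i$, so some $q$ in the corral has $q_i\ne u_i$. All terms of $h=\sum_ly_l(u_l-q_l)$ are nonnegative, and hence $h\ge|y_i|$. Therefore $e_t^2=\sum y_i^2/D_{ii}\le nh^2$. Lemma 2.1(3) now gives

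$$e_{t+1}^2\le(1-1/\Phi)\,e_t^2,\qquad\text{and so}\qquad\sum_{s\ge t}e_s\le2\Phi e_t. \tag{5}$$

*Large weights persist.* Take two points in the affine hull of an affinely independent set of 0–1 vectors. Their weights differ by at most $n!$ times their maximum coordinate difference. To see this, subtract one vector from the others, choose a nonsingular square submatrix of full size, and apply Cramer's rule. The entries are $0$ or $\pm1$, and the determinant is a nonzero integer.

The cycle from $x_s$ to $x_{s+1}$ therefore changes each weight by at most $2\,n!\,e_s$. Put $\Lambda=4\,n!\,\Phi$. By (5), a vertex whose weight in $x_t$ exceeds $\Lambda e_t$ belongs to every later corral.

*New persistent vertices appear.* Let $F_t=\bigcap_{t\le s\le N}Q_s$. These sets increase with $t$ and have at most $n+1$ members. Put

$$\Gamma=2(n+1)\kappa\sqrt n\,\Lambda,\qquad L=1+\lfloor2\Phi\ln\Gamma\rfloor .$$

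Suppose $t+L\le N$. Then $e_t>0$, and (5) gives $e_{t+L}<e_t/\Gamma\le e_t/2$. Let $\omega$ be the total weight in $x_{t+L}$ of the vertices outside $F_t$. We claim that

$$\omega\kappa\sqrt n\ge e_t/2 .$$

If $F_t$ is empty, then $\omega=1$ and the claim is clear. Otherwise, transfer the weight $\omega$ to a member of $F_t$. This moves $x_{t+L}$ by at most $\omega\kappa\sqrt n$, to a point of $A(F_t)\subset A(Q_t)$. That point is at distance at least $e_t$ from $p$, and the claim follows.

Some vertex outside $F_t$ thus has weight at least

$$\frac{e_t}{2(n+1)\kappa\sqrt n}>\Lambda e_{t+L}$$

in $x_{t+L}$, and so belongs to $F_{t+L}$. The sets $F_t$ can grow at most $n+1$ times. Hence $N<(n+2)L$, which is the stated bound. ∎

**Remark.** A linear rate of the same order as (5) is due to Lacoste-Julien and Jaggi [8], who computed the pyramidal width of the cube. The idea of counting variables that never again vanish is used in [6], where it is traced to work on minimum-cost flows. What Theorem 3.3 adds is a bound for exact termination that involves neither $p$ nor the number of vertices.

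## 4. Polytopes on which the algorithms are equivalent

We return to general $K$ and $D$. Suppose $K$ is not a simplex, and let $G$ be a minimal face of $K$ that is not a simplex (possibly $K$ itself). Then $m=\dim G\ge2$, and all proper faces of $G$ are simplices. We shall steer the W-algorithm into the relative interior of $G$ by a move that violates (S).

A *ridge* of $G$ is a face of dimension $m-2$. Projection along a ridge $F$ maps $G$ onto a polygon. It maps $F$ to a vertex, and the two facets containing $F$ to the edges at that vertex.

**Lemma 4.1.** *For some ridge $F$ of $G$, this polygon is not a triangle.*

**Proof:** Suppose all the polygons are triangles. Fix a facet $H$ of $G$, and an affine function $\psi$ that vanishes on $H$ and is positive on the rest of $G$. For each ridge $F\subset H$, write the other facet through $F$ as $C(F\cup\{b_F\})$.

The function $\psi$ factors through the projection along $F$ and vanishes at two vertices of the triangle. It is therefore maximized only at the third, whose sole preimage in $G$ is $b_F$. So all the $b_F$ are the same vertex $b$. Every facet of the simplex $C(H\cup\{b\})$ is then a facet of $G$, which forces $G$ to equal that simplex. This is a contradiction. ∎

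Take such a ridge $F$, with vertices $v_0,\dots,v_{m-2}$, and place the origin at $v_0$. Let $w$ be a vertex of the polygon that is neither the image of $F$ nor adjacent to it. We choose linear functions $\ell_0,\dots,\ell_{m-1}$ on $A(G)$ as follows.

- For $j\le m-3$, let $\ell_j$ vanish at $v_0,\dots,v_j$ and attain its maximum over $G$, equal to 1, only at $v_{j+1}$. To obtain it, prescribe these values on the face $C(\{v_0,\dots,v_{j+1}\})$. Then add a large multiple of a linear function that is zero on this face and negative on the rest of $G$.
- Let $\ell_{m-2}$ and $\ell_{m-1}$ come from independent linear functions on the plane of the polygon. Let both equal 1 at $w$, and let $\ell_{m-2}$ be maximized over the polygon only at $w$.

These functions form a coordinate system on $A(G)$. For $j\le m-2$, the span of $v_1,\dots,v_j$ is given by $\ell_j=\dots=\ell_{m-1}=0$. For small $\varepsilon>0$, define on $A(G)$

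$$f(x)=\frac12\sum_{j=0}^{m-2}\big(\ell_j(x)-\varepsilon^{j+1}\big)^2+\frac12\,\ell_{m-1}(x)^2 .$$

The best vertex of $G$ is $v_0$. For $j\le m-2$, let $x_j$ minimize $f$ on $A(\{v_0,\dots,v_j\})$. Then $\ell_{i-1}(x_j)=\varepsilon^i$ for $1\le i\le j$. By back substitution, $v_i$ has weight $\varepsilon^i(1+O(\varepsilon))$ in $x_j$ for $0\le i\le j$. So $\{v_0,\dots,v_j\}$ is a corral.

The negative gradient at $x_j$ is $\sum_{i=j}^{m-2}\varepsilon^{i+1}\ell_i$. For $j\le m-3$ and small $\varepsilon$, it selects $v_{j+1}$ in Step 1. For $j=m-2$, it selects a vertex $v$ with image $w$.

Whichever such $v$ is chosen, let $x^*$ minimize $f$ on $A(F\cup\{v\})$. The weight $\mu$ of $v$ in $x^*$ minimizes $(\mu-\varepsilon^{m-1})^2+\mu^2$, so $\mu=\varepsilon^{m-1}/2$. The weights of the $v_i$ are again $\varepsilon^i(1+O(\varepsilon))$. The W-algorithm on $G$ thus generates $x_0,\dots,x_{m-2},x^*$.

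By the choice of $w$, no facet of $G$ contains both $F$ and $v$. Hence $x^*$ is in the relative interior of $G$. It does not minimize $f$ on $G$, since $\ell_{m-1}(x^*)=\mu\ne0$.

Extend $f$ to a strictly convex quadratic on $E^n$. If $G\ne K$, add a large multiple of an affine function that vanishes on $G$ and is positive on the rest of $K$. Then no vertex outside $G$ is chosen in Step 0 or in the finitely many insertions above, so the W-algorithm on $K$ generates the same points.

Every inequality that is valid for $K$ and tight at $x^*$ is tight on all of $G$, and in particular at $x_{m-2}$. By (S), the S-algorithm cannot make the move from $x_{m-2}$ to $x^*$.

If, on the other hand, $K$ is a simplex and the slacks are its barycentric coordinates, then (1) is the program studied in [3], for the points $D^{1/2}(v-p)$ with $v$ a vertex of $K$. The two algorithms generate the same feasible points for that program by [3, Theorem 4.1]. We have proved the following.

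**Theorem 4.2.** *Let the W-algorithm and the S-algorithm be applied to (1) from the same best vertex.*

1. *(Cottle and Djang.) If $K$ is a simplex described by its barycentric coordinates, and ties are resolved alike, they generate the same sequence of feasible points for every $D$ and $p$.*
2. *If $K$ is not a simplex, there are $D$ and $p$ for which the sequences differ, whatever inequalities describe $K$ and however ties are resolved.*

## Appendix: On base polytopes

Write $B_k=\prod_{i=1}^n[-\alpha_i,\beta_i]$, where $\alpha_i,\beta_i>0$. Form a directed graph on $2n$ nodes with, for each $i$, an arc $i\to i'$ of capacity $\beta_i$ and an arc $i'\to i$ of capacity $\alpha_i$. Let $c(J)$ be the total capacity leaving the node set $J$. The function $c$ is submodular. Its base polytope consists of the vectors $\xi$ with coordinate sum zero and $\sum_{j\in J}\xi_j\le c(J)$ for all $J$. This is the set

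$$\{(X,-X):X\in B_k\}.$$

The map $X\mapsto(X,-X)$ doubles all inner products, so it preserves every step of the W-algorithm. Started at the vertex of least norm and run to exact termination, the algorithm therefore takes at least $(3^k+1)/2$ major cycles on this base polytope, whose ground set has $8k+2$ elements. In particular, Open Problem 2 of [5] has an affirmative answer even for graphs whose components have two nodes each.
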